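# THE LOGARITHMIC PRICE OF REPETITION-ROBUST EVIDENCE FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that fuses evidence should ignore how often a unit is repeated and respond to what the unit says. We determine the cost of meeting both requirements, with no assumption on the architecture. Suppose that repetition among $N$ units moves the output by at most $\varepsilon$, and that the model has curvature $H$. We prove that its sensitivity to content is at most $(1+o(1))\sqrt{2\varepsilon H/\ln N}$, up to an additive $6\varepsilon$ in the output, and that the leading constant is optimal. A converse holds for every task. A function of the evidence set with Lipschitz constant $L$ costs curvature between $\frac12L^2\ln N/\varepsilon$ and $L^2\ln N/\varepsilon$ asymptotically, and both ends occur. Fusions that reproduce a lone $d$-dimensional unit, as attention pooling does, pay more. For small $\varepsilon$, their optimal curvature is $\Theta(\ln N\cdot\min\{d,\ln N\}/\varepsilon)$, and we find the exact leading constant in each fixed dimension. An explicit inverse-multiplicity correction of attention attains this order and controls drift on every input.

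## 1 INTRODUCTION

Retrieved pages and images often arrive in many copies. A reader of such inputs has to discount the copies while still noticing a changed fact. Hashing and max pooling discount exact copies perfectly, but the first is discontinuous and the second has kinks. Softmax attention is smooth, but it gives repeated content more weight.

Quotient-Set Evidence Fusion (QSEF; Anonymous, 2027) divides each attention weight by an estimated multiplicity. Its drift bound assumes that these estimates are accurate. Its authors also show that any fixed positive affinity between two classes can be exploited by enough copies, and they observe a finite *repetition budget* in experiments. Their analysis concerns one formula. It leaves open whether a deeper network, a different correction, or more copy augmentation could remove the budget.

We ask what repetition robustness costs for the best possible model. The answer involves the drift $\varepsilon$, the curvature $H$, and the sensitivity $L$ to content. In its simplest asymptotic form it reads
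$$\varepsilon H\;\ge\;\left(\tfrac12-o(1)\right)L^2\ln N .$$
The reason is that copies can be separated. If two identical units move in opposite directions, an order-invariant model does not react to first order. Repeating this operation carries a few of the $N$ copies far away at little cost. Repetition invariance then lets those few replace the majority.

We make three contributions.

- **A sharp law for all architectures.** Theorem 1 proves a finite-$N$ form of this inequality for arbitrary maps into normed spaces. Every responsive model of bounded curvature therefore has a repetition budget.
- **The price of every task.** Theorem 3 determines the asymptotic cost of any function of the evidence set within a factor of two, which cannot be reduced.
- **Optimal evidence fusion.** Theorem 4 gives an attention correction with an unconditional drift bound. Theorem 5 shows that its curvature has the optimal order in both $N$ and $d$. In high dimension, a second logarithm is necessary.

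## 2 RELATED WORK

**Redundancy correction.** Berriaud & Wattenhofer (2025), Procaccia et al. (2025), and Berriaud et al. (2026) construct weights that tolerate approximate clones. Kovalev (2026) constructs Lipschitz retractions between spaces of finite subsets. These works provide continuity or first-order guarantees. We study a second-order obstruction that applies to every model. Our correction combines the union-of-balls weighting of Berriaud & Wattenhofer with the normalized likelihood envelope of Shtarkov (1987), replacing the maximum by an $\ell_p$ norm.

**Limits of smooth aggregation.** Veličković et al. (2025) show that softmax with bounded logits disperses on long inputs. The closest quantitative results concern smoothing the maximum of $N$ numbers. LogSumExp achieves an error–smoothness product of $\ln N$ (Nesterov, 2005). Epasto et al. (2020) prove a logarithmic lower bound, and Samakhoana & Grimmer (2025) raise it to about $0.8145\ln N$ for convex smoothings. Those bounds prescribe the target function. Ours assumes only that the model nearly ignores copies, and the maximum is one example. Our splitting process is a deterministic relative of the random walk in lower bounds for expert advice (Cesa-Bianchi et al., 1997). Related qualitative rigidity is known for smooth functions on $c_0$ (Hájek, 1998).

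**Centers of sets.** The Steiner point has the least Lipschitz constant among selectors of Euclidean convex bodies (Przesławski & Yost, 1989). That constant appears, squared, in Theorem 5. We need a version for finite sets of controlled cardinality, which Appendix A.5 proves using invariant means in the manner of Lindenstrauss (1964).

## 3 METHOD

### 3.1 Overview and Task Setting

Fix a question. Evidence units are points of a convex set $\Omega$ in a normed space. A *presentation* is a list $E=(x_1,\dots,x_N)\in\Omega^N$, and $[E]$ is its set of distinct units. We compare sets by the Hausdorff distance $d_{\mathcal H}$. A *model* is any map $F$ from $\Omega^N$ to a normed space, such as a fusion layer or the answer logits of a whole network.

The **drift** of $F$ is
$$\sup\{\|F(E)-F(E')\|:[E]=[E']\}.$$
It compares inputs of equal length, so a model may adapt its parameters to $N$.

The **curvature** of $F$ is the least $H\in[0,\infty]$ such that
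$$\|F(E+h)+F(E-h)-2F(E)\|\le H\|h\|_\infty^2,\qquad \|h\|_\infty=\max_i|h_i|,\tag{1}$$
whenever $E\pm h\in\Omega^N$. For a $C^2$ map, it is at most the supremum of $\|D^2F[h,h]\|$ over $\|h\|_\infty\le1$. In this norm, a fixed softmax attention layer on a bounded domain has curvature bounded independently of $N$.

The space $\mathbb R^d$ is Euclidean unless stated otherwise, and $B$ is its closed unit ball. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

### 3.2 Envelope-Corrected Evidence Fusion

Let $x_1,\dots,x_n\in B$, and let a query $q\in\mathbb R^d$ give relevance logits $a_i=\langle q,x_i\rangle$. Fix a resolution $\sigma\in(0,1]$ and an exponent $p\ge1$. For a standard Gaussian vector $g$, define random affinities and multiplicities
$$A_{ij}(g)=\exp\!\left(p\Big[a_j-a_i+\frac{\langle g,x_j-x_i\rangle}{\sigma}-\frac{|x_j-x_i|^2}{2\sigma^2}\Big]\right),\qquad m_i(g)=\sum_jA_{ij}(g).$$
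Exact copies have affinity one. The fused output is
$$F(E)=\frac{\sum_iw_ie^{a_i}x_i}{\sum_iw_ie^{a_i}},\qquad w_i=\mathbb E_g\big[m_i(g)^{-(1-1/p)}\big].\tag{2}$$
This is QSEF's pooling formula for one query and one slot per unit, with $w_i$ in place of the inverse row sum.

### 3.3 Splitting Copies

Our lower bounds use the following process. Place $M\ge3$ particles at $0\in\mathbb Z$. In each round, every site holding $m\ge1$ particles sends $\lfloor(m-1)/2\rfloor$ of them to each neighbor. The configuration stays symmetric and occupied sites stay occupied. After $t$ rounds, the occupied sites therefore form an interval $\{-k_t,\dots,k_t\}$. Define
$$\ell(M)=\max_{t\ge1}\frac{k_t^2}{2t}.$$
Lemma 6 shows that $\ell(M)\ge(1-o(1))\ln M$ and that $\ell(M)\gtrsim\ln M$ for all $M\ge3$.

## 4 RESULTS

We address four questions: whether a repetition budget is unavoidable (Q1), what a given task costs (Q2), whether attention can be corrected on all inputs (Q3), and whether that correction is optimal (Q4).

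### 4.1 Q1. Is a Repetition Budget Unavoidable?

**Theorem 1 (Repetition law).** *Let $F$ have drift at most $\varepsilon>0$ and curvature at most $H<\infty$. Let $E,E'$ each have at most $C$ distinct units, where $N\ge12C$. Suppose that the closed balls of radius $r\in(0,\infty]$ around these units lie in $\Omega$. With $\ell=\ell(\lfloor N/4C\rfloor)$,*
$$\|F(E)-F(E')\|\le6\varepsilon+d_{\mathcal H}([E],[E'])\cdot\max\left\{\sqrt{\frac{2\varepsilon H}{\ell}},\ \frac{2\varepsilon}{r}\right\}.\tag{3}$$

*Proof sketch.* After averaging over orderings, spreading $M$ copies across a segment of radius $R$ costs at most $HR^2/(4\ell)$. One spreading, one reversed spreading, and one change of multiplicities translate the evidence by $R$. Iterating and optimizing $R$ gives (3). Appendix A.2 has the proof. □

The hypothesis on drift concerns only exact copies, while the conclusion also covers near-copies and edited facts.

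**Corollary 2 (Budget).** *In Theorem 1, let $D=d_{\mathcal H}([E],[E'])$ and suppose that $\|F(E)-F(E')\|\ge\gamma$, where $\varepsilon<\min\{\gamma/12,\ \gamma r/(4D)\}$. Then*
$$N\le8C\exp\!\big(O(\varepsilon HD^2/\gamma^2)\big).$$
*Moreover, a model with zero drift and finite curvature is constant on presentations that have at most $N/12$ distinct units, all interior to $\Omega$.*

*Proof.* The assumptions and (3) force $\ell\le8\varepsilon HD^2/\gamma^2$. Apply $\ell(M)\gtrsim\ln M$ and $\lfloor N/4C\rfloor\ge N/8C$. For the second claim, let $\varepsilon\to0$ in (3). □

### 4.2 Q2. What Does a Given Task Cost?

Let $\Omega\subset\mathbb R^d$ be bounded, open, and convex. A *task* $G$ maps nonempty finite subsets of $\Omega$ to logits in $\mathbb R^K$, equipped with the maximum norm. Let $H_N(G,\varepsilon)$ be the infimum of the curvature over models with $\|F(E)-G([E])\|\le\varepsilon/2$ on $\Omega^N$. Such models have drift at most $\varepsilon$.

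**Theorem 3 (Price of a task).** *Let $L\in[0,\infty]$ be the Lipschitz constant of $G$ for $d_{\mathcal H}$. Then*
$$\frac{L^2}{2}\le\liminf_{\varepsilon\to0}\liminf_{N\to\infty}\frac{\varepsilon H_N(G,\varepsilon)}{\ln N}\le\sup_{\varepsilon>0}\limsup_{N\to\infty}\frac{\varepsilon H_N(G,\varepsilon)}{\ln N}\le L^2 .$$
*On an interval, both middle terms equal $1/2$ for the midrange $(\max S+\min S)/2$, and both equal $1$ for $\max S$. Each of these tasks has $L=1$.*

*Proof sketch.* The lower bound follows from Theorem 1. For the upper bound, describe a set by its distances to finitely many landmarks and replace each distance by a soft minimum. Only the soft minima depend on $N$. See Appendix A.3. □

Thus no nonconstant task avoids the logarithm, and the tasks with cost $O(\ln N/\varepsilon)$ are exactly the Lipschitz ones. The midrange shows that the factor $2$ under the square root in (3) cannot be reduced.

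### 4.3 Q3. Can Attention Be Corrected on Every Input?

The ideal quotient fusion gives each distinct unit one unit of base mass:
$$F^\star(S)=\frac{\sum_{x\in S}e^{\langle q,x\rangle}x}{\sum_{x\in S}e^{\langle q,x\rangle}} .$$

**Theorem 4 (Unconditional correction).** *Let $N\ge2$, $0<\varepsilon\le1$, and $p=\ln N/\ln(1+\varepsilon/3)$. On presentations in $B$ of any lengths up to $N$, the fusion (2) satisfies the following.*

1. *If $[E]=[E']$, then $|F(E)-F(E')|\le\varepsilon$.*
2. *If $[E]$ has $C$ units at pairwise distances at least $\Delta$, then $|F(E)-F^\star([E])|\le\varepsilon+\frac32Ce^{-\Delta^2/8\sigma^2}$.*
3. *At each length, its curvature satisfies $H\lesssim\varepsilon^{-1}\ln N\,\big(|q|^2+\sigma^{-2}\min\{d,\ln N\}\big)$.*

*Proof sketch.* The output is the barycenter of the pointwise $\ell_p$ norm of Gaussian bumps placed at the units. Copies multiply this function by at most $N^{1/p}$. Integration by parts bounds the derivatives in terms of $d$, and a union bound does so in terms of $\ln N$. See Appendix A.4. □

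Part 1 requires neither separated classes nor accurate multiplicity estimates. Part 2 shows that a well-separated singleton keeps its contribution, however the other units are repeated.

### 4.4 Q4. Is This Correction Optimal?

Call $F:B^N\to\mathbb R^d$ *faithful* if $F(x,\dots,x)=x$. Every rule that returns a weighted average of its inputs is faithful, however the weights are computed. Let $H^\star(N,d,\varepsilon)$ be the infimum of the curvature over faithful maps with drift at most $\varepsilon$. For $u$ uniform on the unit sphere of $\mathbb R^d$, put $K_d=d\,\mathbb E|u_1|$. Then $K_d^2/2\sim d/\pi$ as $d\to\infty$.

**Theorem 5 (Price of faithful fusion).** *For every $d\ge1$ there is $\varepsilon_0(d)>0$ such that, for all $N\ge12$ and $0<\varepsilon\le\varepsilon_0(d)$,*
$$H^\star(N,d,\varepsilon)\asymp\frac{\ln N\cdot\min\{d,\ln N\}}{\varepsilon}.\tag{4}$$
*For fixed $d$, as $N\to\infty$ and $\varepsilon\to0$ at any relative rate,*
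$$H^\star(N,d,\varepsilon)=(1+o(1))\,\frac{K_d^2}{2}\,\frac{\ln N}{\varepsilon}.\tag{5}$$

*Proof sketch.* Theorem 1 turns a faithful fusion into a Lipschitz center for finite sets. A recursion over scales shows that such a center has Lipschitz constant $\gtrsim\sqrt d$ already on sets of $e^{O(d)}$ points. Allowing about $\sqrt N$ distinct units, with about $\sqrt N$ copies of each, produces the two factors in (4). See Appendices A.5 and A.6. □

For fixed $\sigma$ and bounded $|q|$, the correction (2) therefore has optimal order among all faithful maps.

## 5 CONCLUSION

Repetition budgets follow from smoothness itself. A responsive model that tolerates $N$ copies needs curvature of order $\ln N/\varepsilon$. Faithful fusion in high dimension needs order $\ln^2N/\varepsilon$, and an inverse-multiplicity correction achieves this.

The results have limits. Drift and curvature are worst-case quantities over a convex domain, and the proofs visit embeddings that a given encoder may never produce. Models with kinks can have infinite curvature, in which case (3) does not restrict them. This includes max pooling, ReLU networks, and QSEF's absolute-difference pair features. The threshold $\varepsilon_0(d)$ comes from compactness and is not explicit. Finally, we analyze (2) with exact expectations and report no experiments.

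## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been machine-checked.

## A PROOFS

### A.1 The Splitting Process

**Lemma 6 (Reach).** *We have $\liminf_{M\to\infty}\ell(M)/\ln M\ge1$, and $\ell(M)\gtrsim\ln M$ for all $M\ge3$.*

*Proof.* The maximum defining $\ell$ exists because $k_t\le M$. Since $k_1=1$, we have $\ell(M)\ge1/2$, so the second claim follows from the first.

Let $n_t(j)$ count the particles at $j$ after $t$ rounds. A site holding $m\ge0$ particles sends at least $m/2-1$ to each neighbor. Hence
$$n_{t+1}(j)\ge\tfrac12\big(n_t(j-1)+n_t(j+1)\big)-2.$$
By induction, $n_t(j)\ge M\,\mathbb P(W_t=j)-2t$, where $W_t$ is simple random walk.

Fix an integer $b\ge2$ and $\eta\in(0,1)$. Put
$$I(a)=\tfrac12\big[(1+a)\ln(1+a)+(1-a)\ln(1-a)\big].$$
If $2b$ divides $t$, the standard entropy bound for binomial coefficients gives $\mathbb P(W_t=t/b)\ge e^{-tI(1/b)}/(t+1)$. Take the largest such $t$ with $t\le(1-\eta)\ln M/I(1/b)$. For large $M$,
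$$n_t(t/b)\ge M^\eta/(t+1)-2t>0.$$
Therefore
$$\ell(M)\ge\frac{t}{2b^2}=\frac{(1-\eta-o(1))\ln M}{2b^2I(1/b)} .$$
Let $\eta\to0$ and $b\to\infty$, using $I(a)\sim a^2/2$. □

Fix $M$, a round $t$ attaining $\ell(M)$, and a radius $R>0$. Let $Q(c)$ be the list of $M$ copies of $c\in\mathbb R$. Let $P(c)$ be the list of particle positions after $t$ rounds, multiplied by $R/k_t$ and shifted by $c$. Its entries lie in $[c-R,c+R]$ and include $c-R$, $c$, and $c+R$.

**Lemma 7 (Spreading).** *Let $f$ be a permutation-invariant map of real variables with curvature at most $H$. Suppose that each variable ranges over an interval containing $[c-R,c+R]$. Replacing a sublist $Q(c)$ by $P(c)$ changes $f$ by at most $HR^2/(4\ell(M))$.*

*Proof.* One round changes the input from $\tau$ to $\tau+h$, with $\|h\|_\infty\le R/k_t$. Equally many particles leave each site in each direction, so $\tau-h$ is a permutation of $\tau+h$. Thus $f(\tau-h)=f(\tau+h)$, and (1) gives
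$$\|f(\tau+h)-f(\tau)\|\le HR^2/(2k_t^2).$$
Sum over the $t$ rounds. □

### A.2 Proof of Theorem 1

Write $S=[E]$, $T=[E']$, $D=d_{\mathcal H}(S,T)$, and $M=\lfloor N/4C\rfloor\ge3$. Let $\Lambda$ be the maximum in (3), and set
$$J=\lfloor D\Lambda/2\varepsilon\rfloor+1,\qquad R=1/J .$$
These choices give $RD\le r$ and $HD^2R^2/(2\ell)\le\varepsilon$.

**Step 1: reduce to one dimension.** Choose $2C$ pairs $(s_a,t_a)\in S\times T$, repeats allowed, with $|s_a-t_a|\le D$ and with every point of $S$ and of $T$ appearing. For $\tau\in[-R,1+R]^{2M}$, let $E(\tau)$ list the $4CM$ points
$$s_a+\tau_j(t_a-s_a),$$
padded to length $N$ with copies of the first entry. These points lie in $\Omega$ by convexity and $RD\le r$.

The map $\tau\mapsto E(\tau)$ is affine and $D$-Lipschitz for the maximum norms. The set $[E(\tau)]$ depends only on the set of entries of $\tau$. Let $f(\tau)$ be the average of $F(E(\pi\tau))$ over all permutations $\pi$. Then $f$ is permutation-invariant, with drift at most $\varepsilon$ and curvature at most $HD^2$. Also,
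$$\|f(Q(0),Q(0))-F(E)\|\le\varepsilon,\qquad\|f(Q(1),Q(1))-F(E')\|\le\varepsilon .$$

**Step 2: move the evidence.** By Lemma 7, exchanging $Q(c)$ and $P(c)$ changes $f$ by at most $HD^2R^2/(4\ell)\le\varepsilon/2$. Put $X(c)=(P(c),Q(c+R))$. For $c=0,R,\dots,1-R$, consider
$$X(c)\ \to\ (P(c),P(c+R))\ \to\ (Q(c),P(c+R)).$$
These two exchanges cost at most $\varepsilon$ in total. The last list has the same set of entries as $P(c+R)$. At a further cost of $\varepsilon$, replace it by $X(c+R)$ if $c+R<1$, and by $(Q(1),P(1))$ if $c+R=1$.

To begin the chain, pass from $(Q(0),Q(0))$ to $(Q(0),P(0))$ and then to $X(0)$, at a cost of $3\varepsilon/2$. To end it, pass from $(Q(1),P(1))$ to $(Q(1),Q(1))$, at a cost of $\varepsilon/2$.

**Step 3: add the costs.** Including the two errors from Step 1,
$$\|F(E)-F(E')\|\le2\varepsilon+2\varepsilon+2\varepsilon J\le6\varepsilon+D\Lambda .\qquad\square$$

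### A.3 Proof of Theorem 3

**Lower bound.** Fix $S\ne T$ with $D=d_{\mathcal H}(S,T)$ and slope $s=\|G(S)-G(T)\|/D>0$. Since $\Omega$ is open, Theorem 1 applies with some $r>0$ and some $C$ independent of $N$. Any approximating model of curvature $H$ satisfies
$$s-7\varepsilon/D\le\max\big\{\sqrt{2\varepsilon H/\ell},\,2\varepsilon/r\big\}.$$
For small $\varepsilon$, the left side exceeds $2\varepsilon/r$. Hence $\varepsilon H\ge\frac12(s-7\varepsilon/D)^2\ell$. Apply Lemma 6, let $\varepsilon\to0$, and take the supremum over $S,T$.

**Upper bound.** We may assume $0<L<\infty$ and treat each output coordinate separately. Fix $0<\eta<\varepsilon/(8L)$ and a finite $\eta$-net $(z_j)$ of $\Omega$. Put
$$\phi_j(x)=\sqrt{|x-z_j|^2+\eta^2},\qquad\Phi_j(S)=\min_{x\in S}\phi_j(x).$$
The gradient and Hessian of $\phi_j$ have norms at most $1$ and $1/\eta$.

Given $S,T$, exchange them if necessary so that some $x\in S$ has distance $d_{\mathcal H}(S,T)$ from $T$. If $|z_j-x|\le\eta$, then $\Phi_j(S)\le2\eta$ and $\Phi_j(T)\ge d_{\mathcal H}(S,T)-\eta$. Thus
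$$\|\Phi(S)-\Phi(T)\|_\infty\ge d_{\mathcal H}(S,T)-3\eta.$$
McShane's (1934) formula
$$g(v)=\inf_T\big[G(T)+L\|v-\Phi(T)\|_\infty\big]$$
therefore defines an $L$-Lipschitz function with $|g(\Phi(S))-G(S)|\le3L\eta$. Mollifying at radius $\eta$ gives a smooth $L$-Lipschitz function $\tilde g$ within $L\eta$ of $g$. Its second derivative is bounded by some $b$ independent of $N$.

Define $F=\tilde g\circ\Psi$, where
$$\Psi_j(E)=-\frac1\lambda\ln\sum_ie^{-\lambda\phi_j(x_i)}+\frac{\ln N}{2\lambda},\qquad\lambda=\frac{L\ln N}{\varepsilon-8L\eta}.$$
Since $|\Psi_j(E)-\Phi_j([E])|\le\ln N/(2\lambda)$, the error of $F$ is at most $4L\eta+L\ln N/(2\lambda)=\varepsilon/2$.

Along a direction with $\|h\|_\infty\le1$, we have $|\Psi_j'|\le1$. We also have $\Psi_j''=\mathbb E\phi_j''-\lambda\operatorname{Var}\phi_j'$, with moments taken under the soft-minimum weights. The curvature of $F$ is thus at most $b+L(\lambda+1/\eta)$. Multiply by $\varepsilon/\ln N$, let $N\to\infty$, and then let $\eta\to0$.

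**The two examples.** With $\lambda=\ln N/\varepsilon$, the function
$$\frac1{2\lambda}\Big(\ln\sum_ie^{\lambda x_i}-\ln\sum_ie^{-\lambda x_i}\Big)$$
is within $\varepsilon/2$ of the midrange. Its second derivative is $\lambda/2$ times a difference of two variances in $[0,1]$. Hence $\varepsilon H_N\le\frac12\ln N$.

If $F$ is within $\varepsilon/2$ of the maximum, then so is its average over permutations. For small $\varepsilon$, apply Lemma 7 to this average with $M=N$ and $R=2\varepsilon$. Its value rises by at least $\varepsilon$, so $\varepsilon H\ge\ell(N)$. □

### A.4 Proof of Theorem 4

**Step 1: identify the envelope.** Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_d)$, and define
$$k_i(z)=e^{a_i}\varphi(z-x_i),\qquad V=\Big(\sum_ik_i^p\Big)^{1/p},\qquad\pi_i=\frac{k_i^p}{V^p},\qquad Z=\int V .$$
At $z=x_i+\sigma g$ we have $(k_j/k_i)^p=A_{ij}(g)$. Consequently,
$$\pi_iV=k_i\,m_i^{-(1-1/p)}\le k_i,\qquad\int\pi_iV=e^{a_i}w_i.$$
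Let $(I,z)$ have joint density $\pi_iV/Z$. Put $y_i=z-x_i$, $y=y_I$, and $\bar y=\mathbb E[y\mid z]$. Since $\nabla V=-V\bar y/\sigma^2$ integrates to zero,
$$F=\mathbb Ex_I=\mathbb Ez,\qquad\text{that is,}\qquad\int(z-F)V=0.\tag{6}$$
Gaussian decay justifies all differentiations and integrations by parts in this proof.

**Step 2: bound the moments.** We have $\nabla\ln(\pi_iV)=-[y_i+(p-1)(y_i-\bar y)]/\sigma^2$. For a convex polynomial $\psi$, integration by parts gives
$$\sigma^2\,\mathbb E\operatorname{tr}\nabla^2\psi(y)=\mathbb E\langle\nabla\psi(y),y\rangle+(p-1)\,\mathbb E\langle\nabla\psi(y)-\nabla\psi(\bar y),\,y-\bar y\rangle .$$
Here we inserted $\nabla\psi(\bar y)$ using $\mathbb E[y-\bar y\mid z]=0$. The last term is nonnegative by convexity. Taking $\psi=\langle e,y\rangle^2/2$ for a unit vector $e$, and then $\psi=|y|^4/4$, yields
$$\mathbb E\langle e,y\rangle^2\le\sigma^2,\qquad\mathbb E|y|^4\le d(d+2)\sigma^4 .$$
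In particular,
$$\mathbb E\langle e,z-v\rangle^2\le(\sigma+2)^2\le9\qquad(v\in B).\tag{7}$$
Now let $\|h\|_\infty\le1$. Since $\pi_iV\le k_i$ and $Z\ge\int k_i$ for each $i$, we have $\mathbb P(|\langle y,h_I\rangle|>\sigma t)\le2Ne^{-t^2/2}$. Integrating this tail and combining it with the fourth-moment bound gives
$$\big(\mathbb E\langle y,h_I\rangle^4\big)^{1/2}\lesssim\sigma^2\min\{d,\ln N\}.\tag{8}$$

**Step 3: drift.** Put $V_\infty=\max_ik_i$, which depends only on $[E]$. Then $V_\infty\le V\le(1+\varepsilon/3)V_\infty$. Let $\tilde V$ and $\tilde F$ come from another presentation of the same set. We have $|V-\tilde V|\le\varepsilon V/3$, and (6) gives
$$F-\tilde F=Z^{-1}\int(z-\tilde F)(V-\tilde V).$$
Pairing with a unit vector and applying (7) proves part 1.

**Step 4: comparison with the ideal fusion.** Let $c$ index the distinct units $x_c$. The function $V^\star=\sum_ck_c$ has barycenter $F^\star$, so
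$$F^\star-F=\frac{\int(z-F)(V^\star-V)}{\int V^\star},\qquad|V^\star-V|\le\frac\varepsilon3V^\star+\sum_{c<c'}\sqrt{k_ck_{c'}} .$$
The function $\sqrt{k_ck_{c'}}$ is a Gaussian of covariance $\sigma^2I_d$ centered in $B$. Its mass is $e^{(a_c+a_{c'})/2}e^{-|x_c-x_{c'}|^2/8\sigma^2}$. By the arithmetic–geometric mean inequality, these masses sum to at most $\frac C2e^{-\Delta^2/8\sigma^2}\int V^\star$. Under any Gaussian of this covariance centered in $B$, the mean of $|\langle e,z-F\rangle|$ is at most $3$. Part 2 follows.

**Step 5: curvature.** Use primes for derivatives along $E+th$, and put $\xi_i=(\ln k_i)'=\langle q+y_i/\sigma^2,h_i\rangle$. Then
$$\frac{V'}V=\mathbb E[\xi_I\mid z],\qquad\frac{V''}V=\mathbb E[\xi_I\mid z]^2+p\operatorname{Var}(\xi_I\mid z)-\frac{\mathbb E[|h_I|^2\mid z]}{\sigma^2}.$$
Thus $|V''/V|\le p\,\mathbb E[\xi_I^2\mid z]+\sigma^{-2}$. Differentiating (6) twice gives
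$$F'=\mathbb E[(z-F)\xi_I],\qquad F''=\mathbb E\big[(z-F)V''/V\big]-2F'\,\mathbb E\xi_I .$$
Let $b=(\mathbb E\xi_I^4)^{1/2}$. Cauchy–Schwarz and (7) give $|F'|\le3\sqrt b$ and
$$|F''|\le3pb+3\sigma^{-2}+6b.$$
By (8), $b\lesssim|q|^2+\sigma^{-2}\min\{d,\ln N\}$. Since $1\le p\le4\ln N/\varepsilon$, part 3 follows. □

### A.5 Centers of Small Sets

Let $\mathcal X_m(n)$ be the nonempty subsets of $\mathbb R^m$ with at most $n$ points, with metric $d_{\mathcal H}$. Call $G:\mathcal X_m(n)\to\mathbb R^m$ *$L$-admissible* if it is $L$-Lipschitz and $G(\{v\})=Av$ for some matrix $A$. The *gain* of a diagonal block of $A$ is its trace divided by its size.

For $1\le k\le m$ and $u$ uniform on the unit sphere of $\mathbb R^m$, put
$$\kappa(m,k)=\frac mk\,\mathbb E|(u_1,\dots,u_k)|.$$
Thus $\kappa(d,1)=K_d$. If $g_j$ is a standard Gaussian in $\mathbb R^j$, the expectation equals $\mathbb E|g_k|/\mathbb E|g_m|$. Hölder's inequality gives
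$$\mathbb E|g_k|\ge(\mathbb E|g_k|^2)^{3/2}(\mathbb E|g_k|^4)^{-1/2}=k/\sqrt{k+2}.$$
Since $\mathbb E|g_m|\le\sqrt m$, it follows that
$$\sqrt{m/(k+2)}\le\kappa(m,k)\le m/k.\tag{9}$$

**Lemma 8 (Trading dimension for gain).** *Let $1\le k\le m$, $s\ge0$, $0<\eta<1$, and $\nu=\lceil(324m^3/\eta^2)^m\rceil$. Let $G$ be $L$-admissible on $\mathcal X_{m+s}(2\nu n)$, with leading $m\times m$ block $A_1$ of gain $\tau>0$. Then there is an $L$-admissible map on $\mathcal X_{k+s}(n)$ whose leading $k\times k$ block has gain at least $(1-\eta)\kappa(m,k)\tau$, and whose trailing $s\times s$ block is unchanged.*

*Proof.* **Step 1: impose translation equivariance.** For fixed $S$, the function $v\mapsto G(S+v)-Av$ is bounded by $L\max_{x\in S}|x|$. Replace $G(S)$ by the mean of this function under a fixed translation-invariant mean on the abelian group $\mathbb R^{m+s}$. This preserves $L$ and $A$, and ensures that
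$$G(S+v)=G(S)+Av.$$
Let $\Pi$ be the projection onto $\mathbb R^m$. Write $g(S)=\Pi G(S\times\{0\})$ for $S\subset\mathbb R^m$, and abbreviate $\kappa=\kappa(m,k)$.

**Step 2: find a sensitive configuration.** We seek at most $2\nu$ points $x_i\in\mathbb R^m$, linear maps $B_i:\mathbb R^k\to\mathbb R^m$ of norm at most one, and a $k\times m$ matrix $Q$ with orthonormal rows. We require that $\Gamma(v)=G(\{(x_i+B_iv,0)\}_i)$ be differentiable at $0$, with
$$\operatorname{tr}\big(Q\,\Pi\,D\Gamma(0)\big)\ge(1-\eta)k\kappa\tau.\tag{10}$$

*Case 1: $g$ is not $m\tau$-Lipschitz on $\mathcal X_m(\nu)$.* Take a violating pair $S,T$ at distance $D$. Cover both sets by at most $2\nu$ pairs $(s_i,t_i)\in S\times T$ of distance at most $D$, and put $b_i=(t_i-s_i)/D$.

The curve $t\mapsto G(\{(s_i+tb_i,0)\}_i)$ is Lipschitz. At some $t_0\in(0,D)$, it therefore has a derivative whose projection by $\Pi$ has length greater than $m\tau$. Take $x_i=s_i+t_0b_i$ and $B_iv=v_1b_i$, and let the first row of $Q$ be the direction of that projection. The trace exceeds $m\tau\ge k\kappa\tau$, which proves (10).

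*Case 2: $g$ is $m\tau$-Lipschitz on $\mathcal X_m(\nu)$.* Set
$$\rho=\frac{\eta}{6m},\qquad R=\frac m\rho,\qquad\delta=\frac{\rho}{3R}.$$
Take a $\delta$-net $U$ of the unit sphere with $|U|\le(3/\delta)^m\le\nu$. For $h\in\mathbb R^U$, let $S(h)=\{(R+h_u)u:u\in U\}$. Draw $w\in[0,1]^m$ and $\xi\in[-\rho,\rho]^U$ uniformly and independently, and put $h_u=\langle w,u\rangle+\xi_u$.

The sphere of radius $R$ centered at $w$ has radial function
$$u\mapsto\langle w,u\rangle+\sqrt{R^2-|w|^2+\langle w,u\rangle^2},$$
which is within $m/R$ of $R+\langle w,u\rangle$. The map $u\mapsto(R+\langle w,u\rangle)u$ is $3R$-Lipschitz on the unit sphere. Hence
$$d_{\mathcal H}(S(h),\,w+RU)\le m/R+3R\delta+\rho=\eta/(2m).$$
By the case assumption and equivariance,
$$|g(S(h))-g(RU)-A_1w|\le\eta\tau/2.\tag{11}$$

The vector $h$ has a density. By Rademacher's theorem, the Lipschitz map $h\mapsto G(S(h)\times\{0\})$ is almost surely differentiable at $h$. Let $\lambda_u\in\mathbb R^m$ be the partial derivative of $g(S(h))$ in $h_u$. The derivative in $w_j$ is then $\sum_uu_j\lambda_u$. Integrating over $w_j\in[0,1]$ and using (11) at both endpoints gives
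$$\Big|\mathbb E\sum_uu_j\lambda_u-A_1e_j\Big|\le\eta\tau.$$
Take the $j$th coordinate and sum over $j$ to obtain
$$\mathbb E\sum_u\langle u,\lambda_u\rangle\ge(1-\eta)m\tau.\tag{12}$$

Draw $Q$ uniformly and independently. Put $\psi_u=Qu/|Qu|$, $x_u=(R+h_u)u$, and $B_uv=\langle\psi_u,v\rangle u$. Then $\Gamma$ is almost surely differentiable at $0$, and the trace in (10) equals $\sum_u\langle Q^\top\psi_u,\lambda_u\rangle$. Rotational symmetry gives
$$\mathbb E_Q\,Q^\top\psi_u=(\mathbb E|Qu|)\,u=(k\kappa/m)\,u.$$
By (12), the expected trace is at least $(1-\eta)k\kappa\tau$. Some realization therefore satisfies (10).

**Step 3: rescale around the configuration.** For $S\in\mathcal X_{k+s}(n)$ and $t>0$, define
$$G_t(S)=\frac1t(Q\oplus I_s)\Big[G\big(\{(x_i+tB_iv,\ tw):\ i,\ (v,w)\in S\}\big)-\Gamma(0)\Big].$$
The argument of $G$ has at most $2\nu n$ points. Each $G_t$ is $L$-Lipschitz and vanishes at $\{0\}$. The pointwise limit of $G_{1/j}$ along a free ultrafilter therefore exists and is $L$-Lipschitz. By equivariance, its value at $\{(v,w)\}$ is
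$$(Q\oplus I_s)\big[D\Gamma(0)v+A(0,w)\big].$$
This is linear in $(v,w)$. Its leading block is $Q\,\Pi\,D\Gamma(0)$, and its trailing block is that of $A$. □

**Proposition 9 (Lipschitz centers).** *Let $G:\mathcal X_d(n)\to\mathbb R^d$ be $L$-Lipschitz with $G(\{v\})=v$.*

1. *For each $\eta\in(0,1)$, if $n$ is large enough in terms of $d$ and $\eta$, then $L\ge(1-\eta)K_d$.*
2. *There are absolute constants $c_1,c_2>0$ such that, if $d$ is a power of $4$ and $n\ge e^{c_2d}$, then $L\ge c_1\sqrt d$.*

*Proof.* An $L$-admissible map on $\mathcal X_1(1)$ has gain at most $L$. Part 1 thus follows from Lemma 8 with $m=d$, $k=1$, and $s=0$.

For part 2, write $d=4^J$. At stage $j$ we maintain an $L$-admissible map whose coordinates form $4^{J-j}$ blocks of size $2^j$, each of gain at least $\tau_j$. Initially $\tau_0=1$.

To advance, merge the blocks in groups of four. Each merged block has gain at least $\tau_j$. Apply Lemma 8 to the merged blocks one at a time, with
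$$m=2^{j+2},\qquad k=2^{j+1},\qquad\eta=2^{-j-1}.$$
Each application leaves the other diagonal blocks unchanged. By (9), we may take
$$\tau_{j+1}=\sqrt2\,(1-2^{-j-1})(1+2^{-j})^{-1/2}\,\tau_j .$$
The two correction factors have positive infinite products, so $\tau_J\gtrsim2^{J/2}$. A final application with $m=2^J$, $k=1$, and $\eta=1/2$ gives $L\gtrsim2^J=\sqrt d$.

Each application at stage $j$ multiplies the required cardinality by $\exp(O((j+1)2^j))$. The logarithm of the total requirement is therefore
$$O\Big(\sum_{j=0}^J4^{J-j}(j+1)2^j\Big)=O(d).\qquad\square$$

### A.6 Proof of Theorem 5

**Upper bounds.** Theorem 4 with $q=0$ and $\sigma=1$ gives the upper bound in (4). For (5), smooth the Steiner point:
$$F(E)=d\,\mathbb E_u\Big[u\cdot\frac1\lambda\ln\sum_ie^{\lambda\langle u,x_i\rangle}\Big],\qquad\lambda=\frac{K_d\ln N}\varepsilon .$$
This map is faithful because $\mathbb Eu=0$ and $d\,\mathbb Euu^\top=I_d$. For each $u$, changing multiplicities changes the scalar factor by at most $\ln N/\lambda$. Pairing with a unit vector bounds the drift by $K_d\ln N/\lambda=\varepsilon$.

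Along a direction with $\|h\|_\infty\le1$, the second derivative of the scalar factor lies in $[0,\lambda]$. The curvature is thus at most
$$\lambda d\,\mathbb E\max\{u_1,0\}=\frac{\lambda K_d}2=\frac{K_d^2\ln N}{2\varepsilon}.$$

**A transfer principle.** Fix $d'\le d$, $n$, and $L>0$ such that no $L$-Lipschitz map $\mathcal X_{d'}(n)\to\mathbb R^{d'}$ sends every $\{v\}$ to $v$. We claim that there is $\varepsilon_0>0$, independent of $N$, such that
$$\varepsilon H^\star(N,d,\varepsilon)\ge\tfrac12L^2\,\ell(\lfloor N/4n\rfloor)\qquad(\varepsilon\le\varepsilon_0,\ N\ge12n).\tag{13}$$
Otherwise there are $\varepsilon_j\to0$, lengths $N_j\ge12n$, and faithful maps $F_j$ of drift at most $\varepsilon_j$ whose curvatures satisfy $2\varepsilon_jH_j<L^2\ell(\lfloor N_j/4n\rfloor)$.

Let $S\in\mathcal X_{d'}(n)$. For large $j$, the set $\sqrt{\varepsilon_j}\,S$ lies in $\frac12B$. Evaluate $F_j$ on a presentation of this set, project onto $\mathbb R^{d'}$, and divide by $\sqrt{\varepsilon_j}$. Call the result $G_j(S)$. Then $G_j(\{v\})=v$, and Theorem 1 with $r=1/2$ gives
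$$|G_j(S)-G_j(T)|\le6\sqrt{\varepsilon_j}+\max\{L,4\varepsilon_j\}\,d_{\mathcal H}(S,T).$$
Taking $T=\{0\}$ shows that the sequence is pointwise bounded. Its limit along a free ultrafilter is $L$-Lipschitz and sends $\{v\}$ to $v$. This contradiction proves (13).

**Lower bound in (5).** Take $d'=d$ and any $0<L<K_d$. Part 1 of Proposition 9 supplies a suitable $n$, independent of $N$. Apply (13) and Lemma 6, and let $L\uparrow K_d$.

**Lower bound in (4).** Let $d'\le d$ be the largest power of $4$ for which $n=\lceil e^{c_2d'}\rceil$ is at most $\sqrt N/12$. If it exists, then $d'\gtrsim\min\{d,\ln N\}$ and $\lfloor N/4n\rfloor\ge\sqrt N$. By part 2 of Proposition 9, we may take $L=c_1\sqrt{d'}/2$ in (13). With Lemma 6, this gives
$$\varepsilon H^\star\gtrsim\ln N\cdot\min\{d,\ln N\}.$$
If no such $d'$ exists, then $N$ is bounded by an absolute constant, and (13) with $d'=n=1$ and $L=1/2$ suffices. For fixed $d$, only finitely many triples $(d',n,L)$ occur. One threshold $\varepsilon_0(d)\le1$ therefore serves every $N\ge12$. □
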